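# OPTIMAL RATES FOR RECURSIVE AND NON-RECURSIVE BERNSTEIN REGRESSION WHEN THE DESIGN VANISHES AT AN EDGE

Claude

*Autonomous unpublished manuscript*

We determine how fast the two Bernstein regression estimators of Slaoui and Jmaei can converge when the design density vanishes like $x^\beta$, $\beta>0$, at its sparser edge. The regression function is $C^2$ and the noise variance is bounded. The lower bounds also require nondegenerate noise and a regression function that has nonzero slope at that edge and never returns to its edge value. Over all deterministic sequences of positive stepsizes and orders, the best rate of the mean integrated squared error (MISE) of the recursive estimator is $n^{-\rho}$, where $\rho=4/(5+2\beta)$ for $\beta\le1$ and $\rho=4(3\beta-1)/(4\beta^2+15\beta-5)$ for $\beta>1$. For $\beta>1$, this rate is attained by alternating two orders, and no monotone order sequence attains it. We also find the best rate of the non-recursive estimator. The optimal recursion is faster by a power of $n$ exactly when $\beta>(5+\sqrt{17})/4$.

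2020 *Mathematics Subject Classification.* 62G08, 62G20, 62L20.

*Key words and phrases.* Bernstein polynomial; Stochastic approximation; Sparse design; Lower bound.

## 1. Introduction

A recursive estimator is cheap to update, and one wants to know how much accuracy this costs. The answer may depend on which tuning sequences are allowed. In this paper we allow all deterministic ones with positive stepsizes.

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ has density $f$ on $[0,1]$, and put $r(x)=\mathbb E[Y|X=x]$. With $b_k(m,x)=\binom mk x^k(1-x)^{m-k}$, the kernel of Vitale [13] is
$$K_m(x,z)=m\sum_{k=0}^{m-1}\mathbb 1_{\{k/m<z\le (k+1)/m\}}\,b_k(m-1,x).$$
Building on Tenbusch [12] and Révész [10], Slaoui and Jmaei [11] studied the estimators
$$\widehat r_{n,m}(x)=\frac{\sum_{i=1}^nY_iK_m(x,X_i)}{\sum_{i=1}^nK_m(x,X_i)},\tag{1}$$
$$r_n(x)=r_{n-1}(x)+\gamma_nK_{m_n}(x,X_n)\,\big(Y_n-r_{n-1}(x)\big).\tag{2}$$
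With regularly varying stepsizes $\gamma_n$ and orders $m_n$, they obtained the MISE rate $n^{-4/5}$ for both. Their result for (2) assumes $\inf f>0$, and their variance constant for (1) is infinite for noisy data when $f$ vanishes like $x^\beta$ with $\beta\ge1/2$. Neither result gives a rate for the beta design $\mathcal B(3,5)$ used in their simulations.

For the kernel version of (2), universal consistency is treated in Györfi et al. [5]. Mokkadem et al. [9] obtained rates at points where $f>0$, and showed that averaging can improve on the Nadaraya–Watson variance by a constant factor. Vanishing designs have been studied for non-recursive methods by Hengartner and Linton [7], Hall et al. [6] and Gaïffas [3]. Bertin and Klutchnikoff [1] proved lower bounds over all bandwidths for beta kernel density estimators. We know of no earlier determination of the best rate of a Révész-type recursion under a vanishing design.

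The closest precedent for our lower bound is Ge et al. [4]. For parametric least squares, they showed that the last iterate of stochastic gradient descent loses almost a condition number infinitely often, for every sequence of stable stepsizes. We use the same conflict between coordinates that forget quickly and coordinates that forget slowly. Here there is a second free sequence, $(m_n)$, which changes both the bias and the speed of forgetting.

Our construction mixes two orders. Leblanc [8] combined two orders with opposite signs to cancel bias, whereas our weights are positive. Their role is closer to the shrinkage of Cheng et al. [2], in which a kernel with longer tails takes over where data are scarce.

Section 2 gives the assumptions. Section 3 finds the best rate of (1). Section 4 contains the main results, a lower bound for (2) and a tuning that attains it. Section 5 treats the design $\mathcal B(3,5)$, and Section 6 concludes. The proofs are in the Appendix.

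## 2. Assumptions and Notations

**Definition 2.1.** A *tuning* consists of a bounded measurable function $r_0$, real numbers $\gamma_n>0$ and integers $m_n\ge1$, all nonrandom. Its orders are *almost increasing* if there is $L\ge1$ such that $m_k\le Lm_n$ whenever $k\le n$.

Nondecreasing orders are almost increasing. So are orders equivalent to a regularly varying sequence of positive index, as in [11]. A general tuning need not satisfy any regularity or stability condition.

We use the following assumptions.

- **(A1)** $f(x)=x^\beta(1-x)^{\beta'}g(x)$, where $\beta>0$, $0\le\beta'\le\beta$, and $g$ is positive and Lipschitz on $[0,1]$.
- **(A2)** $r\in C^2[0,1]$ and $\sup_x Var[Y|X=x]<\infty$.
- **(A3)** $\sigma^2:=\inf_xVar[Y|X=x]>0$, $r'(0)\ne0$, and $r(x)\neq r(0)$ for $0<x\le 1$.

Both estimators commute almost surely with the reflection $x\mapsto1-x$, so placing the larger exponent at $0$ is only a convention. Up to reflection, (A1) covers every bounded nonuniform beta density.

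Assumption (A3) is needed only for lower bounds. Its conditions on $r$ hold whenever $r'$ has no zero. The lower bounds apply to each fixed law satisfying (A1)–(A3), even if the tuning is chosen with knowledge of that law.

We write
$$MSE[\bar r(x)]=\mathbb E(\bar r(x)-r(x))^2,\qquad MISE(\bar r)=\int_0^1MSE[\bar r(x)]\,dx,$$
$$\kappa=\begin{cases}\beta,&\beta\le1,\\[2pt] \dfrac{2\beta^2}{3\beta-1},&\beta>1,\end{cases}\qquad\qquad \rho=\frac4{5+2\kappa}.$$
For $\beta>1$ we put $q_*=(2\beta-1)/(3\beta-1)$. In that case
$$1<\kappa<\beta,\qquad \kappa=1+q_*(\beta-1),\qquad \kappa/\beta+2q_*=2.\tag{3}$$
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the law of $(X,Y)$. The notation $u\asymp v$ means $cv\le u\le Cv$.

## 3. Non-recursive estimator

Set
$$\varphi_n=\begin{cases}n^{-4/5},&\beta<1/2,\\ (\ln n/n)^{4/5},&\beta=1/2,\\ n^{-2/(2+\beta)},&\beta>1/2.\end{cases}$$

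**Theorem 3.1.** *Under (A1) and (A2), the order $m=\lceil\varphi_n^{-1/2}\rceil$ gives $MISE(\widehat r_{n,m})=O(\varphi_n)$. If (A3) also holds, then for all large $n$,*
$$\inf_{m\ge1}MISE(\widehat r_{n,m})\ge c\,\varphi_n .$$

Under these assumptions, the rate $n^{-4/5}$ of [11, Section 3] is therefore available if and only if $\beta<1/2$.

## 4. Recursive estimator

### 4.1. Lower bounds

**Theorem 4.1.** *Let (A1)–(A3) hold.*

1. *Every tuning satisfies*
$$\limsup_{n\to\infty}\,n^{\rho}\,MISE(r_n)>0.$$
2. *Every tuning with almost increasing orders satisfies*
$$\limsup_{n\to\infty}\,n^{4/(5+2\beta)}\,MISE(r_n)>0.$$

Stepsizes of order $1/n$, which give the rate $n^{-4/5}$ in [11], are much slower here.

**Proposition 4.1.** *Let (A1)–(A3) hold. If $\gamma_n=O(1/n)$ and $1/m_n=O(n^{-a})$ for some $a>0$, then*
$$\liminf_{n\to\infty}\,(\ln n)^{1/\beta}MISE(r_n)>0.$$

### 4.2. Tunings that attain the bounds

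For $q\in(0,1]$ and $\lambda>0$, put $\theta=2/(7+2q(\beta-1))$ and
$$m_n=\begin{cases}\lceil n^{\theta}\rceil,&n\text{ odd},\\ \lceil n^{q\theta}\rceil,&n\text{ even},\end{cases}\qquad\qquad\gamma_n=\lambda\, m_n\,n^{-7\theta/2}.\tag{4}$$

**Theorem 4.2.** *Let (A1) and (A2) hold. There is $\lambda_0$, depending only on $f$, such that the following holds for (4), for every $\lambda\ge\lambda_0$ and every bounded nonrandom $r_0$.*

1. *If $q=1$, then $MISE(r_n)=O(n^{-4/(5+2\beta)})$.*
2. *If $\beta>1$ and $q=q_*$, then $MISE(r_n)=O(n^{-\rho})$.*

Thus both parts of Theorem 4.1 are sharp, with no logarithmic gap.

**Remark 4.1.** Here is the intuition for the exponent when $\beta>1$. Suppose that the MISE is about $\varepsilon^2$ around time $n$. Accuracy in the interior limits $\sum\gamma_k$ to $n\varepsilon^{5/2}$ and $\sum\gamma_k/m_k$ to $n\varepsilon^{7/2}$. On $[0,x]$, the bias cannot exceed $h=\varepsilon/\sqrt x$, so the steps with $m_k\ge1/h$ must carry substantial weight there. Their total weight is at most of order
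$$n\varepsilon^{5/2}\big(x^\beta+\varepsilon h^{\beta-1}\big).$$
The minimum over $x$ is of order $n\varepsilon^{5/2+\kappa}$, which forces $\varepsilon^2$ to be at least of order $n^{-\rho}$. In (4), the even steps use a wide kernel to keep updating the edge, and their stepsizes are small enough not to spoil the interior.

### 4.3. Comparison of the two estimators

**Corollary 4.1.** *Let (A1)–(A3) hold, and put $\beta_c=(5+\sqrt{17})/4\approx2.28$.*

1. *If $\beta>\beta_c$, the tuning of Theorem 4.2(2) satisfies, for some $s>0$,*
$$MISE(r_n)\Big/\inf_mMISE(\widehat r_{n,m})=O(n^{-s}).$$
2. *If $\beta=\beta_c$, the two optimal rates coincide.*
3. *If $\beta<\beta_c$, this ratio is unbounded for every tuning. For almost increasing orders, it is unbounded for every $\beta>0$.*

## 5. Applications

The simulations of [11] include the density $\mathcal B(3,5)$, namely $f(x)=105x^2(1-x)^4$, with standard normal noise and with $r(x)=\cos x$ or $r(x)=1+0.6x$. After reflection, both models satisfy (A1)–(A3) with $\beta=4$ and $\beta'=2$. Our results give the following rates.

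| Estimator | Tuning | Best MISE rate |
|---|---|---|
| Recursive | $\gamma_n=O(1/n)$, polynomially growing orders | no faster than $(\ln n)^{-1/4}$ |
| Recursive | almost increasing orders | $n^{-4/13}\approx n^{-0.308}$ |
| Non-recursive | any order | $n^{-1/3}\approx n^{-0.333}$ |
| Recursive | any tuning | $n^{-44/119}\approx n^{-0.370}$ |

TABLE 1. Rates under the design $\mathcal B(3,5)$.

The last rate is attained by $m_n=\lceil n^{22/119}\rceil$ for odd $n$, $m_n=\lceil n^{2/17}\rceil$ for even $n$, and $\gamma_n=\lambda m_nn^{-11/17}$ with $\lambda$ large. These are asymptotic statements, and they do not rank the estimators at the sample sizes simulated in [11].

## 6. Conclusion

Under (A1)–(A3), we have found the best MISE rate of each of the estimators (1) and (2). With almost increasing orders, the recursion always loses a power of $n$. With unrestricted orders, the same update rule gains a power of $n$ when $\beta>\beta_c$.

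The comparison concerns these two estimators only, and we do not claim that either is minimax among all procedures. Theorem 4.1 bounds the upper limit along one infinite tuning. It does not cover tunings that depend on the data, on $x$, or on a final sample size fixed in advance. The tuning (4) uses $\beta$ and a constant that depends on $f$.

## Appendix A. Proofs

Whenever (A3) is assumed, we may replace $(Y,r_0)$ by $(-Y,-r_0)$. We therefore suppose that $r'(0)>0$ and $r(z)>r(0)$ for $z>0$. Define
$$\mu_m(x)=\mathbb EK_m(x,X),\qquad \nu_m(x)=\mathbb EK_m^2(x,X),$$
$$B_m(x)=\frac{\mathbb E[K_m(x,X)(r(X)-r(x))]}{\mu_m(x)}.$$
Since the orders are arbitrary, we need estimates that hold for every $m\ge1$.

**Lemma A.1.** *Assume (A1) and (A2). Let $m\ge1$, $x\in[0,1/2]$ and $t=x+1/m$. Then:*

- *(i) $\sup_zK_m(x,z)\le C\sqrt{m/t}$;*
- *(ii) $\mu_m(x)\asymp t^\beta$ and $\nu_m(x)\asymp t^\beta\sqrt{m/t}$;*
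- *(iii) $|B_m(x)|\le C/m$;*
- *(iv) under (A3), there is $\delta\in(0,1/4]$, independent of $m$, such that $B_m(x)\ge c/m$ for $x\le\delta$.*

*Parts (i)–(iii) also hold for $x\in[1/2,1]$, with $t=1-x+1/m$ and with $\beta'$ in place of $\beta$.*

### A.1. Proof of Lemma A.1

The function $K_m(x,\cdot)$ is the density of $\xi=(S+U)/m$, where $S$ is binomial $(m-1,x)$ and $U$ is an independent uniform variable on $(0,1)$. Thus
$$\mathbb E\xi-x=(1/2-x)/m,\qquad \mathbb E\xi\ge t/3.$$
The binomial moment bound $\mathbb E|S-\mathbb ES|^p\le C_p(1+mx)^{p/2}$ gives $\mathbb E|\xi-x|^p\le C_p(t/m)^{p/2}$ for $p>0$. Since $\sqrt{t/m}\le t$, we also have $\mathbb E(x+\xi)^p\le C_pt^p$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(x+\xi)^\beta|\xi-x|^j\big]\le Ct^\beta(t/m)^{j/2},\qquad j=0,1,2.\tag{5}$$

*(i)* Fourier inversion gives
$$\mathbb P(S=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4x(1-x)\sin^2(u/2)\big)^{(m-1)/2}du\le\frac C{\sqrt{1+mx}}.$$
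Multiply by $m$ and use $1+mx=mt$.

*(ii)* Since $\mu_m=\mathbb Ef(\xi)$, the upper bounds follow from (5) and (i).

The Paley–Zygmund inequality gives $\mathbb P(\xi\ge t/6)\ge3p_0$ for an absolute constant $p_0>0$. Choose $L_0$ and $\omega>0$, independent of $m$ and $x$, such that
$$\mathbb P\big(|\xi-x|>L_0\sqrt{t/m}\big)\le p_0,\qquad\mathbb P(\xi>1-\omega)\le p_0.$$
Chebyshev's inequality gives the first bound, and also the second for large $m$ and $\omega\le1/4$. For the finitely many other $m$, use $K_m\le m$ and decrease $\omega$.

Hence $\xi$ belongs with probability at least $p_0$ to an interval $E$ of length at most $2L_0\sqrt{t/m}$ on which $f\ge ct^\beta$. It follows that $\mu_m\ge ct^\beta$ and
$$\nu_m\ge ct^\beta\int_EK_m^2(x,z)\,dz\ge ct^\beta p_0^2/|E|\ge ct^\beta\sqrt{m/t}.$$

*(iii)* Taylor's formula and (5) give
$$\mu_mB_m=r'(x)\,\mathbb E[f(\xi)(\xi-x)]+O(t^{\beta+1}/m).$$
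If $mx\le1$, then $t\le2/m$, and the expectation is $O(t^\beta/m)$ by (5).

If $mx>1$, then $t\le2x$, and we use
$$|f(z)-f(x)|\le C|z-x|(x+z)^\beta/x,\qquad z\in[0,1].$$
For $|z-x|\le x/2$, this holds because $f$ has Lipschitz constant at most $Cx^{\beta-1}$ on $[x/2,3x/2]$. For other $z$, it follows from $f(z)+f(x)\le C(x+z)^\beta$. Therefore
$$|\mathbb E[f(\xi)(\xi-x)]|\le f(x)|\mathbb E\xi-x|+Ct^{\beta+1}/(mx)\le Ct^\beta/m.$$
Dividing by $\mu_m$ proves (iii). So far we have used only that both exponents of $f$ are nonnegative, so reflection gives the last assertion of the lemma.

*(iv)* Write $f(z)=z^\beta G(z)$. Uniformly in $x\le1/4$ and $z\in[0,1]$,
$$G(z)(r(z)-r(x))=G(x)r'(x)(z-x)+O((z-x)^2).$$
The variables $\xi^\beta$ and $\xi$ have nonnegative covariance, so
$$\mathbb E[\xi^\beta(\xi-x)]\ge\mathbb E[\xi^\beta]\,(1/2-x)/m\ge ct^\beta/m.$$
For small $x$ we have $G(x)r'(x)\ge c$, and (5) yields $\mu_mB_m\ge(c-Ct)t^\beta/m$. This proves (iv) for $x\le\delta_0$ and $m\ge1/\delta_0$, with $\delta_0$ small.

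For each of the finitely many remaining $m$, the function $B_m$ is continuous, and
$$\mu_m(0)B_m(0)=m\int_0^{1/m}f(z)(r(z)-r(0))\,dz>0.$$
A smaller $\delta$ covers these orders. ∎

### A.2. Proof of Theorem 3.1

Fix $x\in(0,1/2]$ and put $Z_i=K_m(x,X_i)$. Define
$$D=\sum_{i=1}^nZ_i,\qquad Q=\sum_{i=1}^nZ_i^2,\qquad T=\sum_{i=1}^nZ_i(Y_i-r(x)).$$
Then $D>0$ almost surely and $\widehat r_{n,m}(x)-r(x)=T/D$. By Lemma A.1,
$$N(x):=nt^{\beta+1/2}m^{-1/2}\asymp n\mu_m^2/\nu_m.$$
The quantity $V(m)=n\int_0^{1/2}N(x)^{-1}dx$ is of order $m^{1/2}$, $m^{1/2}\ln(2m)$ or $m^\beta$, according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$. Consequently
$$\inf_{m\ge 1}\big(m^{-2}+V(m)/n\big)\asymp\varphi_n,\tag{6}$$
and $m=\lceil\varphi_n^{-1/2}\rceil$ attains this order.

**Upper bound.** We have
$$\mathbb ET^2\le n^2\mu_m^2B_m^2+Cn\nu_m,\qquad \mathbb P(D<n\mu_m/2)\le\frac{4\nu_m}{n\mu_m^2}.$$
Given the design, $T/D$ is a convex combination of variables with bounded second moments. Splitting according to whether $D\ge n\mu_m/2$ therefore gives
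$$MSE[\widehat r_{n,m}(x)]\le C\big(m^{-2}+N(x)^{-1}\big).$$
The right half of the interval obeys the same integrated bound, because $\beta'\le\beta$. Now apply (6).

**Lower bound.** Suppose that $N(x)\ge1$. Then $\mathbb ED^2\le Cn^2\mu_m^2$. Since $\mathbb EQ=n\nu_m\asymp N(x)m/t$, Lemma A.1(i) also gives
$$\mathbb EQ^2\le(n\nu_m)^2+C(m/t)n\nu_m\le C(n\nu_m)^2.$$
Conditioning on the design, and then using the Cauchy–Schwarz and Hölder inequalities, we obtain
$$MSE[\widehat r_{n,m}(x)]\ge\sigma^2\,\mathbb E\frac Q{D^2}\ge\sigma^2\frac{(\mathbb E\sqrt Q)^2}{\mathbb ED^2}\ge\frac{\sigma^2(\mathbb EQ)^3}{\mathbb EQ^2\;\mathbb ED^2}\ge\frac c{N(x)}.\tag{7}$$
The Cauchy–Schwarz inequality also gives
$$MSE[\widehat r_{n,m}(x)]\ge(\mathbb ET)^2/\mathbb ED^2\ge cB_m^2(x).\tag{8}$$
Put $c_0=4^{-(2\beta+1)}$. We distinguish three ranges of $m$.

*Case $m\le n^{1/(\beta+1)}$.* Here $N\ge1$ on $(0,1/2]$. By (7), (8) and Lemma A.1(iv), the MISE is at least $c(m^{-2}+V(m)/n)\ge c\varphi_n$.

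*Case $n^{1/(\beta+1)}<m\le c_0n^2$.* Put $t_1=(m/n^2)^{1/(2\beta+1)}$. Then
$$N(x)=(t/t_1)^{\beta+1/2},\qquad 1/m\le n^{-1/(\beta+1)}\le t_1\le1/4.$$
Integrating (7) over $[t_1,2t_1]$ gives the lower bound $cn^{-1/(\beta+1)}$, which suffices if $\beta\ge1/2$. If $\beta<1/2$, integrating over $[1/4,1/2]$ gives $c\sqrt m/n\ge cn^{-2/3}$, which also suffices.

*Case $m>c_0n^2$.* Let $x\in[1/4,1/2]$ and $h=(\ln n)/n$, so that $1/m\le h$ for large $n$. If $k/m<z\le(k+1)/m$ and $u=k/(m-1)$, then $|u-z|\le1/m$ and
$$b_k(m-1,x)=b_k(m-1,u)\,e^{-(m-1)J}.$$
Here $J$ is the Kullback–Leibler divergence of Bernoulli$(u)$ from Bernoulli$(x)$. Pinsker's inequality and the chi-square bound give $2(u-x)^2\le J\le6(u-x)^2$. Also $1/m\le b_k(m-1,u)\le1$, because $k$ is a mode of the binomial $(m-1,u)$ law. Hence
$$K_m(x,z)\ge e^{-24mh^2}\ \text{ if }|z-x|\le h,\qquad K_m(x,z)\le me^{-25mh^2}\ \text{ if }|z-x|>6h.$$

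For large $n$, we have $nme^{-mh^2}\le1$ uniformly in $m>c_0n^2$. With probability at least $1/2$, some $X_i$ lies within $h$ of $x$ and at most $C\ln n$ of them lie within $6h$. On this event, the observations within $6h$ contribute at least $D/2$ to $D$, so $Q/D^2\ge c/\ln n$. The first inequality in (7) holds without any condition on $N$, and it gives $MISE\ge c/\ln n\ge c\varphi_n$. ∎

### A.3. Mean and variance of the recursion

For fixed $x$, write
$$Z_n=K_{m_n}(x,X_n),\quad a_n=\gamma_n\mu_{m_n}(x),\quad e_n=\mathbb Er_n(x)-r(x),\quad v_n=Var[r_n(x)].$$
By (2),
$$r_n(x)-r(x)=(1-\gamma_nZ_n)\big(r_{n-1}(x)-\mathbb Er_{n-1}(x)\big)+e_{n-1}+\gamma_nZ_n\big(Y_n-r(x)-e_{n-1}\big).$$
The first term has mean zero given $(X_n,Y_n)$. Therefore
$$e_n=(1-a_n)e_{n-1}+a_nB_{m_n},\tag{9}$$
$$v_n=\mathbb E[(1-\gamma_nZ_n)^2]\,v_{n-1}+\gamma_n^2\,Var\big[Z_n(Y_n-r(x)-e_{n-1})\big].\tag{10}$$
In particular, $e_n$ and $v_n$ are bounded in $x$ for each fixed $n$.

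Put $\Pi_{k,n}=\prod_{j=k+1}^n(1-a_j)$. For $i<n$, iteration and telescoping give
$$e_n=\Pi_{i,n}e_i+\sum_{k=i+1}^n\Pi_{k,n}a_kB_{m_k},\qquad \Pi_{i,n}+\sum_{k=i+1}^n\Pi_{k,n}a_k=1.\tag{11}$$
Under (A3), equation (10) gives $v_n\ge(1-a_n)^2v_{n-1}+\sigma^2\gamma_n^2\nu_{m_n}$. Thus, for every tuning,
$$v_n\ge\sigma^2\sum_{k=1}^n\Pi_{k,n}^2\gamma_k^2\nu_{m_k}.\tag{12}$$

### A.4. Proofs of the lower bounds for $r_n$

Assume (A1)–(A3), and put $\tau=1/(4\|f\|_\infty)$. Since $\mu_m\le\|f\|_\infty$, we have $a_k\le\gamma_k/(4\tau)$.

#### A.4.1. Constraints from the interior

**Lemma A.2.** *Suppose that $MISE(r_n)=o(n^{-2\theta})$ for some $\theta\in(0,2/5)$. Then $\gamma_n\to0$, and*
$$\sum_{n<k\le2n}\gamma_k=o(n^{1-5\theta/2}),\qquad\sum_{n<k\le2n}\frac{\gamma_k}{m_k}=o(n^{1-7\theta/2}).\tag{13}$$

*Proof.* On $I=[\delta/2,\delta]$, Lemma A.1 gives $\mu_m\asymp1$, $\nu_m\asymp\sqrt m$ and $B_m\ge c/m$ for all $m$. The last term of (12) shows that $MISE(r_n)\ge c\gamma_n^2$, so $\gamma_n\to0$.

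Fix $\eta>0$ and put $\varepsilon=\eta n^{-\theta}$. Take $n$ so large that $n\varepsilon^{5/2}\ge1$, and that $\gamma_k\le\tau$ and $MISE(r_k)\le\varepsilon^2$ for all $k\ge n$.

Divide $(n,2n]$ into consecutive blocks, closing a block as soon as its stepsizes sum to at least $\tau$. Every block has sum at most $2\tau$. Every block except possibly the last has sum at least $\tau$.

For a block $(i,j]$, we have $1/2\le\Pi_{k,j}\le1$ whenever $i\le k\le j$. By (11) and (12), for $x\in I$,
$$c\sum_{i<k\le j}\frac{\gamma_k}{m_k}\le|e_i|+|e_j|,\qquad c\sum_{i<k\le j}\gamma_k^2\sqrt{m_k}\le v_j.$$
Integration over $I$ yields
$$\sum_{i<k\le j}\frac{\gamma_k}{m_k}\le C\varepsilon,\qquad\sum_{i<k\le j}\gamma_k^2\sqrt{m_k}\le C\varepsilon^2.\tag{14}$$
Hölder's inequality now eliminates the orders:
$$\sum_{i<k\le j}\gamma_k\le\Big(\sum_{i<k\le j}\frac{\gamma_k}{m_k}\Big)^{1/5}\Big(\sum_{i<k\le j}\gamma_k^2\sqrt{m_k}\Big)^{2/5}(j-i)^{2/5}\le C\varepsilon(j-i)^{2/5}.$$
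Every block except possibly the last therefore has length at least $c\varepsilon^{-5/2}$. So there are at most $Cn\varepsilon^{5/2}$ blocks.

Each block contributes at most $2\tau$ to the first sum in (13) and, by (14), at most $C\varepsilon$ to the second. These sums are thus at most $C\eta^{5/2}n^{1-5\theta/2}$ and $C\eta^{7/2}n^{1-7\theta/2}$. Since $C$ does not depend on $\eta$, the lemma follows. ∎

#### A.4.2. The error near the edge

**Lemma A.3.** *Suppose that $\gamma_k\le\tau$ for all $k\ge\ell$, where $\ell\ge1$. There is $c_*>0$, which may depend on the tuning and on $\ell$, such that for $n>\ell$ and $x\in[0,\delta]$,*
$$\sqrt{MSE[r_n(x)]}\ge c_*\Big(\Pi_{\ell,n}+\sum_{k=\ell+1}^n\frac{\Pi_{k,n}a_k}{m_k}\Big).\tag{15}$$

*Proof.* Let $R$ be the left side. All the products in (15) lie in $(0,1]$. Since $\gamma_\ell>0$ and $\inf_{[0,\delta]}\nu_{m_\ell}>0$, the term $k=\ell$ of (12) gives $\Pi_{\ell,n}\le C_*R$, with $C_*$ independent of $n$ and $x$. By (11) and Lemma A.1(iv),
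$$c\sum_{k=\ell+1}^n\frac{\Pi_{k,n}a_k}{m_k}\le|e_n|+\Pi_{\ell,n}\|e_\ell\|_\infty\le\big(1+C_*\|e_\ell\|_\infty\big)R.$$
Combining the two bounds proves (15). ∎

We shall also use the following consequence of Lemma A.1(ii):
$$a_k\le C\gamma_k\big(x^\beta+m_k^{-\beta}\big),\qquad x\in[0,\delta].\tag{16}$$

#### A.4.3. Proof of Theorem 4.1

**Part 1 for $\beta>1$.** Put $\theta=\rho/2=2/(5+2\kappa)$, and suppose that $MISE(r_n)=o(n^{-2\theta})$. Lemma A.2 applies, and Lemma A.3 applies for some fixed $\ell$.

The exponents $1-5\theta/2=\kappa\theta$ and $1-7\theta/2=(\kappa-1)\theta$ are both positive. Summing (13) over dyadic intervals gives
$$\sum_{k\le n}\gamma_k=o(n^{\kappa\theta}),\qquad\sum_{k\le n}\frac{\gamma_k}{m_k}=o(n^{(\kappa-1)\theta}).$$
Set $x_n=n^{-\kappa\theta/\beta}$ and $M_n=n^{q_*\theta}$. By (16) and (3), uniformly for $x\le x_n$,
$$\sum_{\substack{\ell<k\le n\\ m_k>M_n}}\Pi_{k,n}a_k\le Cx_n^\beta\sum_{k\le n}\gamma_k+CM_n^{1-\beta}\sum_{k\le n}\frac{\gamma_k}{m_k}=o(1).$$
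The weights in (11) sum to one. Hence $\Pi_{\ell,n}$ and the weights of the steps with $m_k\le M_n$ total at least $1/2$ for large $n$.

By (15), $MSE[r_n(x)]\ge c_*^2/(4M_n^2)$ on $[0,x_n]$. The last identity in (3) then gives
$$MISE(r_n)\ge\frac{c_*^2}4\,x_nM_n^{-2}=\frac{c_*^2}4\,n^{-2\theta},$$
a contradiction.

**Part 1 for $\beta\le1$, and Part 2.** Put $\theta=2/(5+2\beta)$, so that $1-5\theta/2=\beta\theta$. Suppose again that $MISE(r_n)=o(n^{-2\theta})$. We claim that
$$\sum_{n<k\le2n}\gamma_km_k^{-\beta}\longrightarrow0.\tag{17}$$

If $\beta\le1$, Hölder's inequality bounds this sum by $(\sum\gamma_k)^{1-\beta}(\sum\gamma_k/m_k)^\beta$, with both sums over $(n,2n]$. This tends to zero by (13).

If the orders are almost increasing, (15) and (11) give $MSE[r_n(x)]\ge c_*^2/(Lm_n)^2$ on $[0,\delta]$. Thus $1/m_n=o(n^{-\theta})$, and the first bound in (13) proves (17).

Dyadic summation now gives $\sum_{k\le n}\gamma_km_k^{-\beta}=o(\ln n)$ and $\sum_{k\le n}\gamma_k=o(n^{\beta\theta})$. By (16), $\sum_{k\le n}a_k=o(\ln n)$ uniformly for $x\le n^{-\theta}$. Since $a_k\le1/4$ for $k\ge\ell$, on this interval
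$$\Pi_{\ell,n}\ge\exp\Big(-2\sum_{\ell<k\le n}a_k\Big)\ge n^{-\theta/4}$$
for large $n$. Lemma A.3 gives $MISE(r_n)\ge c_*^2n^{-3\theta/2}$, again a contradiction. ∎

#### A.4.4. Proof of Proposition 4.1

Here $\gamma_n\to0$, $\sum_{k\le n}\gamma_k=O(\ln n)$ and $\sum_k\gamma_km_k^{-\beta}<\infty$. By (16), $\sum_{k\le n}a_k$ is bounded uniformly over large $n$ and $x\le(\ln n)^{-1/\beta}$. So $\Pi_{\ell,n}$ is bounded away from zero on that interval, and Lemma A.3 gives the result. ∎

### A.5. Proof of Theorem 4.2

We treat $x\in(0,1/2]$. The only properties of $\mu_m$ that we need, besides boundedness, are
$$\mu_m(x)\ge c\,m^{-\beta},\qquad \frac{\mu_m(x)}{\mu_{m'}(x)}\le C\Big(1+\frac1{mx}\Big)^\beta\qquad(m,m'\ge1).\tag{18}$$
They follow from Lemma A.1(ii). They also hold after reflection, because $\beta'\le\beta$, so the same proof covers the right half. In the rest of this subsection, $C$ may depend on $\lambda$ and $r_0$.

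Since $\gamma_km_k\to0$, we have $0\le\gamma_kZ_k\le1$ for all large $k$. For such $k$,
$$0\le a_k\le1,\qquad\mathbb E(1-\gamma_kZ_k)^2\le1-a_k.$$
By (9) and Lemma A.1(iii), $e_k$ is bounded uniformly in $k$ and $x$. Moreover, Lemma A.1(i) gives $\gamma_k^2\nu_{m_k}\le Ca_k\gamma_k\sqrt{m_k/x}$, and (4) gives $\gamma_k\sqrt{m_k}\le Ck^{-2\theta}$. Hence (9) and (10) imply, for large $k$,
$$|e_k|\le(1-a_k)|e_{k-1}|+\frac{Ca_k}{m_k},\qquad v_k\le(1-a_k)v_{k-1}+Ca_k\frac{k^{-2\theta}}{\sqrt x}.\tag{19}$$

**Pairing the steps.** Let $n$ be large and even. Put
$$\varepsilon=n^{-\theta},\qquad h=n^{-q\theta},\qquad\alpha_n=1-(1-a_{n-1})(1-a_n).$$
Then $\max(a_{n-1},a_n)\le\alpha_n\le1$. By (18) and the definition of $\theta$,
$$\alpha_n\ge a_n\ge c_1\lambda\,\varepsilon^{7/2}h^{\beta-1}=c_1\lambda/n,$$
where $c_1>0$ depends only on $f$. We take $\lambda_0=24/c_1$, so that $\alpha_n\ge24/n$.

If $q=1$, set $H_n(x)=\varepsilon$. If $q=q_*$, set
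$$H_n(x)=\varepsilon+h\min\{1,(x_n/x)^\beta\},\qquad x_n=n^{-\kappa\theta/\beta}.$$
In the second case $\varepsilon h^{\beta-1}=x_n^\beta$ by (3), so (4) and (18) give
$$\frac{a_n}{a_{n-1}}\le C\,\frac\varepsilon h\Big(1+\frac hx\Big)^\beta\le C\Big(\frac\varepsilon h+\Big(\frac{x_n}x\Big)^\beta\Big).$$
In both cases it follows that $a_{n-1}\varepsilon+a_nh\le C\alpha_nH_n(x)$. Applying (19) twice, we obtain
$$|e_n|\le(1-\alpha_n)|e_{n-2}|+C\alpha_nH_n(x),\qquad v_n\le(1-\alpha_n)v_{n-2}+C\alpha_n\frac{n^{-2\theta}}{\sqrt x}.\tag{20}$$

**Solving the inequalities.** Each inequality in (20) has the form
$$u_n\le(1-\alpha_n)u_{n-2}+C\alpha_nU_n.$$
Here $U_n$ is formed by sums and minima of terms $w(x)n^{-s}$ with $w>0$ and $0<s\le2$. Therefore, for $n\ge4$,
$$U_{n-2}\le\Big(\frac n{n-2}\Big)^2U_n\le\Big(1+\frac{12}n\Big)U_n\le\Big(1+\frac{\alpha_n}2\Big)U_n.$$
Fix a large even $n_0$. On $(0,1/2]$, the function $u_{n_0}$ is bounded and $U_{n_0}$ is bounded away from zero. So $u_{n_0}\le C'U_{n_0}$ for some $C'\ge2C$ independent of $x$. If $u_{n-2}\le C'U_{n-2}$, then
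$$u_n\le(1-\alpha_n/2)C'U_n+C\alpha_nU_n\le C'U_n.$$
By induction, for all large even $n$,
$$MSE[r_n(x)]=e_n^2+v_n\le C\big(H_n^2(x)+n^{-2\theta}x^{-1/2}\big).$$
One more application of (19) gives the same bound at time $n+1$.

**Integration.** The term $n^{-2\theta}x^{-1/2}$ has integral $O(n^{-2\theta})$, and so does $H_n^2$ when $q=1$. When $q=q_*$, the last identity in (3) gives
$$\int_0^{1/2}H_n^2(x)\,dx\le2\varepsilon^2+\frac{4\beta}{2\beta-1}\,h^2x_n=O(n^{-2\theta}).$$
Finally, $2\theta=4/(5+2\beta)$ when $q=1$, and $2\theta=\rho$ when $q=q_*$. ∎

### A.6. Proof of Corollary 4.1

For every $\beta>0$ we have $\varphi_n=o(n^{-4/(5+2\beta)})$. Theorems 3.1 and 4.1 therefore settle the case $\beta\le1$ and the case of almost increasing orders.

For $\beta>1$, the difference $\rho-2/(2+\beta)$ has the sign of
$$2\beta-1-2\kappa=\frac{2\beta^2-5\beta+1}{3\beta-1}.$$
This is negative on $(1,\beta_c)$, zero at $\beta_c$, and positive beyond $\beta_c$. The remaining assertions follow from Theorems 3.1, 4.1 and 4.2. ∎

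## References

1. K. Bertin and N. Klutchnikoff, *Minimax properties of beta kernel density estimators*, arXiv:1001.2477 (2010).
2. M.-Y. Cheng, P. Hall and D. M. Titterington, *On the shrinkage of local linear curve estimators*, Stat. Comput. **7** (1997), 11–17.
3. S. Gaïffas, *Convergence rates for pointwise curve estimation with a degenerate design*, Math. Methods Statist. **14** (2005), 1–27.
4. R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli, *The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares*, Adv. Neural Inf. Process. Syst. **32** (2019), arXiv:1904.12838.
5. L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York, 2002.
6. P. Hall, J. S. Marron, M. H. Neumann and D. M. Titterington, *Curve estimation when the design density is low*, Ann. Statist. **25** (1997), 756–770.
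7. N. W. Hengartner and O. Linton, *Nonparametric regression estimation at design poles and zeros*, Canad. J. Statist. **24** (1996), 583–591.
8. A. Leblanc, *A bias-reduced approach to density estimation using Bernstein polynomials*, J. Nonparametr. Stat. **22** (2010), 459–475.
9. A. Mokkadem, M. Pelletier and Y. Slaoui, *Revisiting Révész's stochastic approximation method for the estimation of a regression function*, ALEA Lat. Am. J. Probab. Math. Stat. **6** (2009), 63–114.
10. P. Révész, *How to apply the method of stochastic approximation in the non-parametric estimation of a regression function*, Math. Operationsforsch. Statist., Ser. Statistics **8** (1977), 119–126.
11. Y. Slaoui and A. Jmaei, *Recursive and non-recursive regression estimators using Bernstein polynomials*, Theory Stoch. Process. **26 (42)** (2022), no. 1, 60–95.
12. A. Tenbusch, *Nonparametric curve estimation with Bernstein estimates*, Metrika **45** (1997), 1–30.
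13. R. A. Vitale, *A Bernstein polynomial approach to density function estimation*, Statistical Inference and Related Topics **2** (1975), 87–99.
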